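# Minimax-Optimal Weights for Fitted $Q$-Evaluation without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting the regressions of fitted $Q$-evaluation (FQE) by a target-policy occupancy ratio stabilizes the iteration on every convex function class. Many other weights also do so, and they can have very different variances. We ask which weights are best when they must be chosen before the class.

The answer is the occupancy ratio divided by an auxiliary value function, whose reward is that ratio times the noise variance. With these weights, FQE estimates the policy value with asymptotic variance at most the nonparametric efficiency bound, on every realizable finite-dimensional affine class. Up to scale, no other weights have this property. More generally, for $L^p$ error with $p\le2$, the best weights match the worst-case variance available under Bellman completeness. For $p>2$ this is impossible, and we determine the order of the loss.

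The optimal weights are bounded even when the occupancy ratio is not. They yield finite-sample guarantees for general convex classes under second-moment coverage alone. Four-state examples show that occupancy weights can be worse by an unbounded factor, however they are discounted, tempered or clipped.

## 1 Introduction

FQE evaluates a policy by repeatedly regressing one-step Bellman targets on a function class. With off-policy data, it can diverge even if the class contains the true $Q$-function. The usual remedy is Bellman completeness, which requires the class to be closed under Bellman updates.

Van der Laan and Kallus (2025) remove this requirement by weighting each regression with a discounted occupancy ratio. Their weights do not depend on the function class, so one set of weights serves every closed convex class. The statistical term in their bound grows with the square root of the largest weight, $\kappa_{\rm cov}$. They suggest tempering the ratio to reduce this cost.

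Stability alone does not single out the occupancy ratio. At discount zero, for example, FQE is a well-specified regression, and importance weighting is generally inefficient. We therefore ask: *among all weights chosen without reference to the function class, which make FQE most accurate, and how much accuracy is lost by giving up completeness?*

Let $w_\gamma$ be the occupancy ratio and $\sigma^2$ the conditional variance of the Bellman target at the true $Q$-function. For the policy value and for mean absolute error, the optimal weight is

$$
w^\star(x)=\frac{w_\gamma(x)}{\mathbb E_\pi\!\left[\sum_{t\ge0}\gamma^t\,\sigma^2(X_t)\,w_\gamma(X_t)\ \middle|\ X_0=x\right]} . \tag{1}
$$

We call this an *occupancy-to-value weight*. Its numerator measures how often the target policy reaches $x$, relative to the data. Its denominator measures how noisy and poorly covered the future of $x$ is. A state whose successors cannot be evaluated accurately receives little weight.

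1. **Stable weights.** The worst-case convergence rate of weighted FQE over closed convex classes is already determined by one-dimensional classes (Theorem 1).

2. **The minimax weight.** On every realizable finite-dimensional affine class, $w^\star$ gives variance at most the efficiency bound, and it is the only such weight up to scale. For $L^p$ error, dropping completeness costs nothing in the worst case when $p\le2$ (Theorem 2). For $p>2$ it can cost a factor of order $N^{1/2-1/p}$ with $N$ initial states, and no more (Proposition 2).

3. **Estimation under second-moment coverage.** For mean absolute error, our finite-sample bounds replace $\kappa_{\rm cov}$ by the second moment of the ratio. No term involves its supremum or infimum (Theorems 3 and 4). No transformation of the ratio achieves this (Proposition 1).

### 1.1 Related Work

**Weighted projected Bellman methods.** Kolter (2011) and Sutton et al. (2016) stabilize linear temporal-difference learning by changing the update distribution so that a key matrix becomes positive definite. Hallak et al. (2016) prove contraction in discounted occupancy norms. The closest work is van der Laan and Kallus (2025, 2026), who analyze occupancy-weighted FQE on convex classes and estimate the ratio by fitted occupancy-ratio evaluation (FORE). Sinha et al. (2022) temper the ratio. DisCor (Kumar et al., 2020) downweights transitions with large accumulated downstream error, an intuition shared by the denominator of (1). These works do not minimize variance over weights.

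**Efficiency and variance weighting.** Kallus and Uehara (2022) derive the nonparametric efficiency bound for the policy value. Under linear completeness assumptions, Hao et al. (2021) obtain the limit law of FQE, and Min et al. (2021) use inverse-variance weights. For a given parametric class, optimal instruments (Ueno et al., 2011) can do better than our weights, but they depend on the class and on conditional expectations of its features. Shimodaira (2000) studies importance weighting in the one-step problem.

**Function estimation under realizability.** Huang and Jiang (2022) estimate $Q^\pi$ under a chosen error distribution using a realizable dual variable. Their general bound is of order $n^{-1/4}$. Uehara et al. (2021) obtain fast rates from penalized min–max objectives under completeness conditions, and our end-to-end estimator uses the same type of penalty. Li and Jiang (2026) bound finite-horizon value error through the second moment of learned moment-matching weights. Without completeness, those weights need not approximate the occupancy ratio and can grow exponentially with the horizon.

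**Positive operators.** Our tools have classical antecedents. Quotients of positive left and right vectors give diagonal Lyapunov functions (Araki, 1975), and diagonal certificates are exact for the $\ell^2$ gain of a positive linear system (Tanaka and Langbort, 2011; Rantzer, 2016). Lemma 2 is an inequality of this kind. Lemma 3 adapts Gagliardo's (1965) converse to the Schur test. Theorem 1 is a nonlinear analogue of Berger's power inequality for the numerical radius (see Pearcy, 1966). Our contribution is to pose and solve the statistical design problem for FQE.

### 1.2 Preliminaries

Consider an MDP with a general state space, a finite action space, discount $\gamma\in(0,1)$ and target policy $\pi$. Write $X=(S,A)$, and let $P$ be the state-action transition operator under $\pi$. The Bellman operator $\mathcal Tf=r_0+\gamma Pf$ has fixed point $Q^\pi$. Put $(\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$.

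We observe $n$ i.i.d. transitions $(X,R,S')$ with $X\sim\nu$ and $|R|\le M$. Empirical and population means are $\mathbb P_n$ and $\mathbb P$. An unsubscripted norm $\|\cdot\|$ is the $L^2(\nu)$ norm.

Errors are measured under an initial state-action distribution $\xi$. The policy value is $\mathbb E_\xi Q^\pi$. For $\beta\in(0,1)$, define

$$
G_\beta=\sum_{t\ge0}\beta^tP^t,\qquad d_\beta=(1-\beta)\,\xi G_\beta,\qquad w_\beta=\frac{\mathrm d d_\beta}{\mathrm d\nu}.
$$

Let $\sigma^2(x)=\operatorname{Var}\{R+\gamma(\pi Q^\pi)(S')\mid X=x\}$, which is bounded.

- **C1 Overlap.** The measures $d_\gamma$ and $\nu$ are mutually absolutely continuous.
- **C2 Nondegenerate noise.** $\inf_x\sigma(x)>0$.

We assume C1 throughout, and C2 everywhere except in Section 3.2. If only $d_\gamma\ll\nu$ holds, C1 is obtained by discarding the pairs where $w_\gamma=0$. Condition C1 implies $\xi\ll\nu$ and $\nu P\ll\nu$. It places no bound on $w_\gamma$.

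### 1.3 Weighted FQE and Worst-Case Variance

A *weight* is a nonnegative function $w\in L^2(\nu)$. Weighted FQE on a class $\mathcal F$ iterates

$$
\widehat Q^{(k+1)}\in\arg\min_{f\in\mathcal F}\ \mathbb P_n\big[w(X)\{R+\gamma(\pi\widehat Q^{(k)})(S')-f(X)\}^2\big]. \tag{2}
$$

A *realizable affine class* has the form $\mathcal F=Q^\pi+\operatorname{span}(\phi_1,\dots,\phi_d)$, with bounded features that are linearly independent in $L^2(\nu)$. For $g\in L^1(\xi)$, set

$$
A=\mathbb E_\nu[w\phi(\phi-\gamma P\phi)^\top],\qquad \Sigma=\mathbb E_\nu[w^2\sigma^2\phi\phi^\top],\qquad c=\mathbb E_\xi[g\phi].
$$

If $A$ is invertible, the fixed point $\widehat Q$ of (2) satisfies

$$
\sqrt n\,\mathbb E_\xi[g(\widehat Q-Q^\pi)]\Rightarrow N\big(0,v(w,\mathcal F,g)\big),\qquad v(w,\mathcal F,g)=c^\top A^{-1}\Sigma A^{-\top}c. \tag{3}
$$

The limit is unchanged if $w$ is replaced by an $L^2(\nu)$-consistent estimate from independent data (Appendix B). If $A$ is singular, we set $v=\infty$.

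For $p\in[1,\infty]$ with conjugate exponent $p'$, the worst-case standard deviation of $w$ is

$$
\mathcal R_p(w)=\sup_{\mathcal F}\ \sup_{\|g\|_{p',\xi}\le1}\ v(w,\mathcal F,g)^{1/2},
$$

where $\mathcal F$ ranges over realizable affine classes. For a one-dimensional class, the inner supremum is the root-mean-square $L^p(\xi)$ norm of the limiting error.

Our benchmark is $\Gamma_p=\Gamma_p(\gamma)$, where

$$
\Gamma_p(\beta)=\sup\big\{\|G_\beta(\sigma b)\|_{p,\xi}:\ b\text{ bounded},\ \|b\|\le1\big\}.
$$

This is what completeness provides. With inverse-variance weights, every Bellman-complete affine class has standard deviation at most $\Gamma_p$, and the tabular class attains it (Appendix B). At $p=1$, duality gives

$$
\Gamma_1^2=(1-\gamma)^{-2}\,\mathbb E_\nu[w_\gamma^2\sigma^2],
$$

which is the efficiency bound of Kallus and Uehara (2022).

## 2 Occupancy-to-Value Weighted Fitted $Q$-Evaluation

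### 2.1 Population Geometry and Stability

Define

$$
\mathcal E_w(f)=\mathbb E_\nu[wf(f-\gamma Pf)],\qquad r(w)=\sup_f\frac{\gamma\,\mathbb E_\nu[wfPf]}{\mathbb E_\nu[wf^2]},
$$

with the supremum over nonzero bounded $f\ge0$. Let $\mathcal T_{\mathcal F,w}$ be $\mathcal T$ followed by projection onto $\mathcal F$ in $L^2(w\nu)$.

**Theorem 1 (Worst-case convergence rate).** Let $w>0$ and $r(w)<\infty$. For every nonempty closed convex $\mathcal F\subseteq L^2(w\nu)$, all $Q,Q'\in\mathcal F$ and all $k\ge1$,

$$
\|\mathcal T_{\mathcal F,w}^kQ-\mathcal T_{\mathcal F,w}^kQ'\|_{2,w\nu}\le2\,r(w)^k\,\|Q-Q'\|_{2,w\nu}.
$$

Conversely, for each $r<r(w)$ there is a one-dimensional linear class on which every step multiplies differences by more than $r$.

Thus every weight with $r(w)<1$ stabilizes every closed convex class, even when a single step is not a contraction. The worst-case variance is also determined in one dimension.

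**Lemma 1 (Worst-case variance).** If $\mathcal E_w(\phi)\le0$ for some bounded $\phi\ne0$, then $\mathcal R_p(w)=\infty$. Otherwise,

$$
\mathcal R_p(w)=\sup_{\phi\ne0\text{ bounded}}\frac{\|\phi\|_{p,\xi}\,\|\sigma w\phi\|}{\mathcal E_w(\phi)}, \tag{4}
$$

and on each realizable affine class, the iteration (2) converges to its fixed point with probability tending to one.

### 2.2 Construction of the Weights

Fix $\beta\in[\gamma,1)$ and a restart density $h\in L^1(\xi)$ that is bounded below by a positive constant. Define

$$
\omega_h=\frac{\mathrm d\{(h\xi)G_\beta\}}{\mathrm d\nu},\qquad U_h=G_\beta(\sigma^2\omega_h),\qquad w=\frac{\omega_h}{U_h}. \tag{5}
$$

Here $\omega_h$ is an unnormalized occupancy ratio, and $U_h$ is the $Q$-function for the reward $\sigma^2\omega_h$ at discount $\beta$. Taking $h\equiv1$ and $\beta=\gamma$ gives $w^\star$.

**Lemma 2 (Energy inequality).** Suppose $\mathbb E_\xi U_h<\infty$. Then $0<w\le\sigma^{-2}$ almost everywhere, and for all bounded $f,g$,

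$$
2\beta\,\mathbb E_\nu[wfPg]\le\mathbb E_\nu[wf^2]-\|\sigma wf\|^2+\mathbb E_\nu[wg^2]-\mathbb E_\xi\!\left[\frac{hg^2}{U_h}\right]. \tag{6}
$$

In particular, when $\beta=\gamma$,

$$
2\,\mathcal E_w(f)\ge\|\sigma wf\|^2+\mathbb E_\xi\!\left[\frac{hf^2}{U_h}\right]. \tag{7}
$$

The first term on the right of (7) is exactly the variance of the regression noise in direction $f$. A suitable $h$ makes the second term control the loss.

**Lemma 3 (Choice of restart density).** Suppose $\Gamma_p(\beta)<\infty$. In each case below, $\mathbb E_\xi U_h<\infty$ and

$$
\|f\|_{p,\xi}^2\le\Gamma^2\,\mathbb E_\xi[hf^2/U_h]\qquad\text{for all bounded }f. \tag{8}
$$

- (i) For $p=1$, take $h\equiv1$ and $\Gamma=\Gamma_1(\beta)=\|\sigma w_\beta\|/(1-\beta)$.
- (ii) For $p\in(1,2]$, take any $\Gamma>\Gamma_p(\beta)$ and put $\eta=1-\{\Gamma_p(\beta)/\Gamma\}^{2(p-1)}$. Let $h$ be the increasing limit of $h_0=\eta$ and $h_{j+1}=\eta+(U_{h_j}/\Gamma^2)^{p-1}$.

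**Special cases.** At $\gamma=0$, formula (1) gives inverse-variance weights. On a finite irreducible chain with $\sigma$ held fixed, the normalized $w^\star$ tends to the stationary density ratio as $\gamma\uparrow1$. For stationary on-policy data with $\xi=\nu$, it gives $w^\star=1/G_\gamma\sigma^2$, the inverse of the discounted sum of future variances.

### 2.3 Empirical Weighted FQE

The numerator of (1) can be estimated by any occupancy-ratio method, such as FORE. The denominator requires one further policy evaluation. For general convex classes we average the iterates, which permits $\beta=\gamma$ even without a uniform contraction margin.

> **Algorithm 1: Occupancy-to-Value Weighted FQE**
>
> **Input:** an estimate $\widehat w$ of (5), class $\mathcal F$, discount $\beta$, tolerance $\varepsilon$, iterations $K$.
>
> 1. Choose $\widehat Q^{(0)}\in\mathcal F$ and run $K$ steps of (2) with weight $\widehat w$.
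> 2. Set $\lambda=(1-\varepsilon^2)\beta^2/\gamma^2$ and $Z_K=\sum_{k=0}^{K-1}\lambda^k$.
>
> **Output:** $\overline Q=Z_K^{-1}\sum_{k=0}^{K-1}\lambda^k\widehat Q^{(k)}$.

## 3 Theoretical Guarantees

### 3.1 Minimax Variance and Uniqueness

**Theorem 2 (Minimax weights).** Assume C1–C2.

- (a) For every weight $w$ and every $p\in[1,\infty]$, $\mathcal R_p(w)\ge\Gamma_p$.
- (b) For $p\in[1,2]$, $\inf_w\mathcal R_p(w)=\Gamma_p$. The weights of Lemma 3 with $\beta=\gamma$ satisfy $\mathcal R_p(w)\le\Gamma$. In particular, $\mathcal R_1(w^\star)=\Gamma_1$ whenever $\Gamma_1<\infty$.
- (c) Suppose $\Gamma_1<\infty$. A weight $w$ satisfies
$$
v(w,\mathcal F,1)\le(1-\gamma)^{-2}\,\mathbb E_\nu[w_\gamma^2\sigma^2]\quad\text{for every realizable affine }\mathcal F
$$
if and only if $w$ is a positive multiple of $w^\star$ almost everywhere.

Part (b) matches the Bellman-complete benchmark with constant one. Parts (a) and (b) also identify the exact coverage requirement: some weight has finite $\mathcal R_1$ if and only if $w_\gamma\in L^2(\nu)$.

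By part (c), the occupancy ratio $w_\gamma$ is minimax only when the denominator of (1) is constant. On classes with an intercept, occupancy weighting does make the plug-in value coincide with a doubly robust estimator (van der Laan and Kallus, 2025, Appendix A). That identity protects one average of the error, whereas $w^\star$ protects $\mathbb E_\xi[g(\widehat Q-Q^\pi)]$ for every $|g|\le1$. Proposition 1 shows that the difference can be unbounded.

### 3.2 Main Finite-Sample Guarantee

Lemmas 2 and 3 hold for any working function $\sigma$ that is bounded above and away from zero. In this subsection we take $\sigma\equiv1$ in (5) and in $\Gamma_p$. The true variance is then not needed, and $w\le1$. All empirical minimizers are assumed to exist.

- **C3 Bounded class.** $\sup_{f\in\mathcal F}\|f\|_\infty\le M$, and the radius $\delta_n$ below is less than one.
- **C4 Convexity.** The class $\mathcal F$ is convex.
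- **C5 Weight accuracy.** The estimate $\widehat w$ is independent of the sample, and $|\widehat w-w|\le\varepsilon w$ almost everywhere, where $\varepsilon^2\le1-\gamma^2/\beta^2$.

Let $\mathcal J(\delta)=\int_0^\delta\sup_{\mathsf Q}\sqrt{\log N(t,\mathcal F,L^2(\mathsf Q))}\,dt$, with the supremum over finitely supported distributions. Define

$$
\delta_n=\inf\{\delta>0:\mathcal J(\delta)\le\sqrt n\,\delta^2\}\vee\sqrt{\frac{\log(en)}n},\qquad \varepsilon_{\rm stat}(\tau)=C(M)\left\{\delta_n+\sqrt{\frac{\log(e/\tau)}n}\right\}.
$$

The constant $C(M)$ depends only on $M$ and is fixed in Appendix C. We measure misspecification by

$$
\varepsilon_{\rm res}=\inf_{f\in\mathcal F}\|\mathcal Tf-f\|\le2\inf_{f\in\mathcal F}\|f-Q^\pi\|_\infty .
$$

This quantity vanishes under realizability and cannot increase when the class grows.

**Theorem 3 (Finite-sample error bound).** Let $p\in[1,2]$ and $\beta\in[\gamma,1)$. Take $h,\Gamma$ from Lemma 3 and $w$ from (5). Under C1 and C3–C5, with probability at least $1-\tau$, for all $K\ge1$,

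$$
\|\overline Q-Q^\pi\|_{p,\xi}\le\Gamma\left[\frac{2M}{\sqrt{Z_K}}+\frac\beta\gamma\left\{2\varepsilon_{\rm res}+\sqrt3\,\varepsilon_{\rm stat}(\tau)\right\}\right].
$$

Here $Z_K\ge\max(K,\lambda^{K-1})$, so the iteration error decays geometrically when $\varepsilon^2<1-\gamma^2/\beta^2$. Weight errors within the tolerance add no term. With exact weights, $\beta=\gamma$, realizability and $K\ge n$, the theorem gives

$$
\mathbb E_\xi|\overline Q-Q^\pi|\le C'(M)\,\frac{\{\mathbb E_\nu w_\gamma^2\}^{1/2}}{1-\gamma}\left\{\delta_n+\sqrt{\frac{\log(e/\tau)}n}\right\}.
$$

If $w_\gamma\le\kappa_{\rm cov}$, Jensen's inequality gives $\Gamma_1\le\Gamma_2\le\sqrt{\kappa_{\rm cov}}/(1-\gamma)$. The coverage factor is therefore never larger than in the bound for occupancy weighting, and it can be finite when $\kappa_{\rm cov}$ is not.

**End-to-end guarantee.** Condition C5 can be replaced by approximate realizability of the weight, at the cost of a min–max problem. Let $\mathcal W$ be a finite set of $[0,1]$-valued functions, such as a net of a larger class. Define

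$$
\widetilde Q\in\arg\min_{f\in\mathcal F}\ \sup_{a\in\mathcal W,\ g\in\mathcal F}\ \mathbb P_n\!\left[2a(f-g)\{f-R-\gamma(\pi f)(S')\}-\tfrac12a^2(f-g)^2\right], \tag{9}
$$

where functions without an argument are evaluated at $X$.

**Theorem 4 (Unknown weights).** Let $p\in[1,2]$ and $\beta=\gamma$, with $w,\Gamma$ as in Theorem 3. Put $\varepsilon_{\mathcal W}=\min_{a\in\mathcal W}\mathbb E_\nu|a-w|$. Under C1 and C3, with probability at least $1-\tau$,

$$
\|\widetilde Q-Q^\pi\|_{p,\xi}\le\Gamma\left\{3\varepsilon_{\rm res}+4\,\varepsilon_{\rm stat}\!\left(\frac{\tau}{2|\mathcal W|}\right)+5M\sqrt{\varepsilon_{\mathcal W}}\right\}.
$$

Realizability of $Q^\pi$ and of the single bounded function $w^\star$ thus gives the regression rate in $L^1(\xi)$ under second-moment coverage. Neither completeness nor convexity is required, and the correct weight need not be identified.

## 4 Finite-State Investigation

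The examples in this section have one action and independent fair-sign rewards, so $Q^\pi=0$ and $\sigma\equiv1$.

**Occupancy weights and their transformations.** Fix $\epsilon\in(0,1/4]$. Take four states $a,x,y,o$ with

$$
\nu(a)=\tfrac14,\qquad \nu(x)=\epsilon,\qquad \nu(y)=\epsilon^2,
$$

and the remaining mass on $o$. Let $\xi=\nu$, the offline restart used by van der Laan and Kallus. In chain I, $x$ moves to $y$. In chain II, $a$ moves to $y$ with probability $\epsilon$. All other transitions go to $o$. In both chains, $\|w_\gamma\|_\infty\le1/\epsilon$.

Call a weight *visitation-based* if its value at each state is a function of the sequence $(\mathrm d(\xi P^t)/\mathrm d\nu)_{t\ge0}$ at that state. This includes constant weights, every $w_\beta$, and all their tempered, clipped or mixed versions.

**Proposition 1 (Unbounded loss from occupancy weighting).**

- (i) In chain I, $\mathcal R_1(w^\star)\le4/(1-\gamma)$, while every visitation-based weight has $\mathcal R_1(w)\ge\gamma/(8\sqrt\epsilon)$. On two disjoint copies of the chain, this remains true when the classes must contain an intercept.
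- (ii) In chain II, $\inf_w\mathcal R_2(w)\le4/(1-\gamma)$. Every occupancy ratio, with any restart distribution and any discount $\beta>\gamma^2$, has $\mathcal R_2(w)\ge\gamma/(8\sqrt\epsilon)$.

The factor $\sqrt{\kappa_{\rm cov}}$ is therefore a real cost of occupancy weighting. In chain I, states $a$ and $x$ have the same visitation ratios, and only their futures distinguish them. Weighting them equally forces a large weight on the rare state $y$. The weight $w^\star$ instead downweights $x$.

**Losses stronger than $L^2$.** The restriction $p\le2$ in Theorem 2 is sharp.

**Proposition 2 (Cost of dropping completeness for $p>2$).** Let $p\in(2,\infty]$. If $\xi$ is supported on $N$ points, then

$$
\inf_w\mathcal R_p(w)\le N^{1/2-1/p}\,\Gamma_p.
$$

For every $N\ge(1-\gamma)^{-2}$, there is such a problem with $\inf_w\mathcal R_p(w)\ge\frac\gamma{12}N^{1/2-1/p}\,\Gamma_p$.

## 5 Discussion

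Dividing the occupancy ratio by a value function preserves stability, bounds the weights, and recovers the worst-case variance of a Bellman-complete class. The optimal weight depends on the loss. By Proposition 2, one weight cannot in general be optimal for all initial states at once.

There are three limitations. First, $w^\star$ involves one more nuisance function than the occupancy ratio. Consistent estimation suffices for (3), but Theorem 3 needs uniform relative accuracy, and we make no computational claim for (9). Second, optimality is in the worst case over realizable classes, so another weight may be better on a particular class. Third, our misspecification term $\Gamma\varepsilon_{\rm res}$ carries a coverage factor, whereas the approximation term for occupancy weighting does not. Occupancy weights may therefore remain preferable when bias dominates variance.

---

**Appendix roadmap.** Appendix A proves the population inequalities. Appendix B proves the variance results, Appendix C the finite-sample bounds, and Appendix D the finite-state propositions.

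## A Population Results

### Proof of Theorem 1

Write $r=r(w)$, and let $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ refer to $L^2(w\nu)$. By monotone convergence, $\gamma\langle F,PF\rangle_w\le r\|F\|_w^2$ for every $F\ge0$ in this space.

Given $f_0,\dots,f_k$, take $F=(\sum_jf_j^2)^{1/2}$. Cauchy–Schwarz gives $\sum_{j\ge1}|f_j(x)||f_{j-1}(x')|\le F(x)F(x')$. Hence

$$
\gamma\sum_{j=1}^k\langle|f_j|,P|f_{j-1}|\rangle_w\le r\sum_{j=0}^k\|f_j\|_w^2. \tag{10}
$$

The case $k=1$ shows that $P$ is bounded on $L^2(w\nu)$, so $\mathcal T_{\mathcal F,w}$ is well defined.

Let $e_j=\mathcal T_{\mathcal F,w}^jQ-\mathcal T_{\mathcal F,w}^jQ'$. Adding the variational inequalities for the two projections gives

$$
\|e_j\|_w^2\le\gamma\langle e_j,Pe_{j-1}\rangle_w .
$$

We may assume that $e_0,\dots,e_k$ are all nonzero. Apply (10) to $f_j=y_je_j/\|e_j\|_w$, where $y_0=y_k=2^{-1/2}$ and all other $y_j$ equal one. Since $\sum_jy_j^2=k$,

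$$
\sum_{j=1}^ky_jy_{j-1}\frac{\|e_j\|_w}{\|e_{j-1}\|_w}\le kr.
$$

The product of the summands is $\|e_k\|_w/(2\|e_0\|_w)$. By the arithmetic–geometric mean inequality, it is at most $r^k$.

For the converse, each step on $\operatorname{span}(\phi)$ multiplies differences by $\gamma\langle\phi,P\phi\rangle_w/\|\phi\|_w^2$. The supremum of this ratio over bounded $\phi\ge0$ is $r(w)$. ∎

### Proof of Lemma 2

Write $U=U_h$ and $m=\omega_h\nu$. Since $\beta^tP^tU\le U$, we have $\int U\,\mathrm d(\xi P^t)<\infty$ for every $t$. By C1, $U<\infty$ almost everywhere. Also $\omega_h>0$ almost everywhere, because $h$ is bounded below and $\beta\ge\gamma$.

The definitions give

$$
\beta PU=U-\sigma^2\omega_h=(1-\sigma^2w)U,\qquad \beta\,mP=m-h\xi .
$$

The first identity shows that $w\le\sigma^{-2}$. Now integrate the pointwise inequality

$$
\frac{2f(x)g(x')}{U(x)}\le\frac{f(x)^2\,U(x')}{U(x)^2}+\frac{g(x')^2}{U(x')}
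$$

against $\beta\,m(dx)P(dx'\mid x)$. The left side becomes $2\beta\,\mathbb E_\nu[wfPg]$. By the two identities, the terms on the right become

$$
\mathbb E_\nu[w(1-\sigma^2w)f^2]\qquad\text{and}\qquad\mathbb E_\nu[wg^2]-\mathbb E_\xi[hg^2/U].
$$

All terms are finite because $w$ is bounded and $h\xi\le m$. This proves (6). Taking $f=g$ and $\beta=\gamma$ gives (7). ∎

### Proof of Lemma 3

For nonnegative $b$ and $h$,

$$
\mathbb E_\nu[\omega_h\sigma b]=\mathbb E_\xi[h\,G_\beta(\sigma b)]. \tag{11}
$$

(i) Take $h\equiv1$. Then (11) gives $\Gamma_1(\beta)=\|\sigma\omega_1\|$ and, with $b=\sigma\omega_1$, $\mathbb E_\xi U_1=\Gamma_1(\beta)^2$. By Cauchy–Schwarz, $(\mathbb E_\xi|f|)^2\le\mathbb E_\xi[U_1]\,\mathbb E_\xi[f^2/U_1]$, which is (8).

(ii) By monotone convergence, $\|G_\beta(\sigma b)\|_{p,\xi}\le\Gamma_p(\beta)\|b\|$ for all $b\ge0$. Together with (11), this gives $\|\sigma\omega_h\|\le\Gamma_p(\beta)\|h\|_{p',\xi}$. Therefore

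$$
\|U_h\|_{p,\xi}\le\Gamma_p(\beta)^2\,\|h\|_{p',\xi}. \tag{12}
$$

If $\|h_j\|_{p',\xi}\le1$, then

$$
\|h_{j+1}\|_{p',\xi}\le\eta+\|U_{h_j}/\Gamma^2\|_{p,\xi}^{p-1}\le1 .
$$

The map $h\mapsto U_h$ is monotone and $h_1\ge h_0$, so the sequence increases. By monotone convergence, its limit satisfies

$$
h\ge\eta,\qquad\|h\|_{p',\xi}\le1,\qquad U_h\le\Gamma^2h^{p'-1}\quad\xi\text{-almost everywhere}.
$$

Then (12) gives $\mathbb E_\xi U_h<\infty$. Finally, Hölder's inequality, which is where $p\le2$ is used, gives

$$
\mathbb E_\xi|f|^p\le\{\mathbb E_\xi[f^2h^{2-p'}]\}^{p/2}\{\mathbb E_\xi h^{p'}\}^{1-p/2}\le\{\Gamma^2\,\mathbb E_\xi[hf^2/U_h]\}^{p/2}.\qquad∎
$$

## B Proofs of the Variance Results

### The limit law and the benchmark

Write $\widehat Q=Q^\pi+\phi^\top\widehat\theta$ and $\zeta=R+\gamma(\pi Q^\pi)(S')-Q^\pi(X)$. The fixed-point equation of (2) is

$$
\mathbb P_n\big[w\phi\{\phi-\gamma(\pi\phi)(S')\}^\top\big]\,\widehat\theta=\mathbb P_n[w\phi\zeta].
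$$

Since $\mathbb E[\zeta\mid X]=0$, the law of large numbers and the central limit theorem give (3).

Suppose $w$ is replaced by an independent estimate $\widehat w$. The matrix changes by $O_p(\|\widehat w-w\|)$. The term $\sqrt n\,\mathbb P_n[(\widehat w-w)\phi\zeta]$ has conditional mean zero and conditional variance $O(\|\widehat w-w\|^2)$. Consistency of $\widehat w$ therefore preserves the limit.

When $A$ is invertible, put $\psi=\phi^\top A^{-\top}c$. Then

$$
v(w,\mathcal F,g)=\|\sigma w\psi\|^2,\qquad \mathbb E_\nu[w\psi(f-\gamma Pf)]=\mathbb E_\xi[gf]\quad\text{for all }f\in\operatorname{span}\phi. \tag{13}
$$

Suppose $\mathcal F$ is Bellman complete and $w=\sigma^{-2}$. Then $I-\gamma P$ is a bijection of $\operatorname{span}\phi$, so $A$ is invertible. Taking $f=G_\gamma\psi$ in (13) gives $v=\mathbb E_\xi[gG_\gamma\psi]\le\Gamma_p\sqrt v$ whenever $\|g\|_{p',\xi}\le1$.

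For the tabular class, take $f=G_\gamma(\sigma b)$ in (13). This gives $\sqrt v=\sup_{\|b\|\le1}\mathbb E_\xi[gG_\gamma(\sigma b)]$, whose supremum over $g$ is $\Gamma_p$.

### Proof of Lemma 1

Suppose $\mathcal E_w(\phi)\le0$ with $\phi\ne0$. Then $\mathcal E_w(|\phi|)\le0\le\mathcal E_w(1)$. Hence $\mathcal E_w$ vanishes at some function on the segment from $|\phi|$ to $1$, and that function is nonzero. The corresponding one-dimensional class has $A=0$, so $\mathcal R_p(w)=\infty$.

Otherwise $\theta^\top A\theta=\mathcal E_w(\phi^\top\theta)>0$ for $\theta\ne0$, so $A$ is invertible for every class. For a one-dimensional class,

$$
v^{1/2}=\frac{|\mathbb E_\xi[g\phi]|\,\|\sigma w\phi\|}{|\mathcal E_w(\phi)|}. \tag{14}
$$

Maximizing over $g$ and $\phi$ proves "$\ge$" in (4).

For a general class, either $\psi=0$ and $v=0$, or (13) with $f=\psi$ gives $0<\mathcal E_w(\psi)=\mathbb E_\xi[g\psi]\le\|\psi\|_{p,\xi}$. In the second case, $v^{1/2}=\|\sigma w\psi\|$ is at most the ratio in (4) evaluated at $\psi$. This proves "$\le$".

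For convergence, note that positivity of $\mathcal E_w$ forces $w>0$ almost everywhere. Let $z$ be an eigenvalue of the population iteration matrix, with complex eigenfunction $f$. Then

$$
|z|\,\mathbb E_\nu[w|f|^2]=\gamma\,|\mathbb E_\nu[w\bar fPf]|\le\gamma\,\mathbb E_\nu[w|f|P|f|]<\mathbb E_\nu[w|f|^2].
$$

The spectral radius is thus below one. The empirical iteration matrix is consistent, so it has the same property with probability tending to one. ∎

### Proof of Theorem 2

(a) We may assume that (4) applies. Let $b$ be bounded with $\|b\|=1$, and put $\phi=G_\gamma(\sigma b)$. Then $\phi-\gamma P\phi=\sigma b$, so

$$
\mathcal E_w(\phi)=\mathbb E_\nu[\sigma w\phi\,b]\le\|\sigma w\phi\|.
$$

By (4), $\mathcal R_p(w)\ge\|G_\gamma(\sigma b)\|_{p,\xi}$. Take the supremum over $b$.

(b) If $\Gamma_p=\infty$, the claim follows from (a). Otherwise take $h,\Gamma$ from Lemma 3 with $\beta=\gamma$. By (7) and (8),

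$$
\mathcal E_w(\phi)\ge\frac12\|\sigma w\phi\|^2+\frac{\|\phi\|_{p,\xi}^2}{2\Gamma^2}\ge\frac{\|\sigma w\phi\|\,\|\phi\|_{p,\xi}}{\Gamma}.
$$

The first inequality shows that $\mathcal E_w(\phi)>0$ for $\phi\neq0$. Then (4) gives $\mathcal R_p(w)\le\Gamma$. For $p=1$ we have $\Gamma=\Gamma_1$. For $p>1$, let $\Gamma\downarrow\Gamma_p$.

(c) Sufficiency follows from (b), because rescaling $w$ does not change $v$.

For necessity, put $\omega=w_\gamma/(1-\gamma)$ and $U=G_\gamma(\sigma^2\omega)$. Define

$$
b_k=\sigma\min(\omega,k),\qquad\phi_k=G_\gamma(\sigma b_k).
$$

Then $b_k\to\sigma\omega$ in $L^2(\nu)$, $\phi_k\uparrow U$, and $\mathbb E_\xi\phi_k\to\Gamma_1^2$.

The class $Q^\pi+\operatorname{span}(\phi_k)$ has finite variance by assumption, so $\mathcal E_w(\phi_k)=\mathbb E_\nu[\sigma w\phi_kb_k]>0$. Let $c_k=\|\sigma w\phi_k\|$ and $y_k=\sigma w\phi_k/c_k$. The assumed bound and (14) give

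$$
\mathbb E_\xi\phi_k\le\Gamma_1\,\mathbb E_\nu[y_kb_k].
$$

It follows that $\liminf_k\mathbb E_\nu[y_k\,\sigma\omega/\Gamma_1]\ge1$. Both $y_k$ and $\sigma\omega/\Gamma_1$ have unit norm. Hence $y_k\to\sigma\omega/\Gamma_1$ in $L^2(\nu)$, and almost everywhere along a subsequence.

The numbers $c_k$ increase to some $c\in(0,\infty]$. Since $U<\infty$ almost everywhere, $c=\infty$ would force the limit of $y_k$ to be zero. So $c<\infty$ and $wU/c=\omega/\Gamma_1$. That is, $w=(c/\Gamma_1)\,w^\star$. ∎

## C Proofs of the Finite-Sample Bounds

We use the following consequence of the local maximal inequality in van der Laan and Kallus (2025, Lemma S8).

**Lemma 4.** Assume C3, and let $a$ be a fixed function with $\|a\|_\infty\le2$. The constant $C(M)$ can be chosen so that the following holds with $s=\varepsilon_{\rm stat}(\tau)$. With probability at least $1-\tau$, simultaneously for all $f,g,q\in\mathcal F$,

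$$
\big|(\mathbb P_n-\mathbb P)\big[a(f-g)\{f-R-\gamma(\pi q)(S')\}\big]\big|\le s\,\|a(f-g)\|+s^2. \tag{15}
$$

In both proofs below, fix any $f^\circ\in\mathcal F$ and put $b=\mathcal Tf^\circ-f^\circ$. Since $Q^\pi-f^\circ=G_\gamma b$ and $\Gamma_p(\gamma)\le\Gamma_p(\beta)\le\Gamma$,

$$
\|f^\circ-Q^\pi\|_{p,\xi}\le\Gamma\|b\|. \tag{16}
$$

The events used do not depend on $f^\circ$, so we may take the infimum over $f^\circ$ at the end.

### Proof of Theorem 3

Condition on $\widehat w$, which lies in $[0,2]$, and work on the event (15) with $a=\widehat w$. Put $e_k=\widehat Q^{(k)}-f^\circ$.

*Step 1: One regression.* Convexity and optimality in (2) give

$$
\mathbb P_n\big[\widehat w\,e_{k+1}\{\widehat Q^{(k+1)}-R-\gamma(\pi\widehat Q^{(k)})(S')\}\big]\le0 .
$$

We have $\widehat Q^{(k+1)}-\mathcal T\widehat Q^{(k)}=e_{k+1}-\gamma Pe_k-b$. By (15) and Cauchy–Schwarz,

$$
\mathbb E_\nu[\widehat we_{k+1}^2]\le\gamma\,\mathbb E_\nu[\widehat we_{k+1}Pe_k]+(s+\|b\|)\,\|\widehat we_{k+1}\|+s^2. \tag{17}
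$$

*Step 2: The energy inequality.* Set

$$
t=\widehat w/w,\qquad\theta=\gamma/\beta,\qquad x_k=\mathbb E_\nu[we_k^2],\qquad y_k=\mathbb E_\xi[he_k^2/U_h].
$$

Applying (6) with $f=te_{k+1}$ and $g=\theta e_k$ gives

$$
2\gamma\,\mathbb E_\nu[\widehat we_{k+1}Pe_k]\le\mathbb E_\nu[wt^2e_{k+1}^2]-\|\widehat we_{k+1}\|^2+\theta^2(x_k-y_k).
$$

Substitute this into twice (17). Use $2t-t^2=1-(t-1)^2\ge1-\varepsilon^2$, and maximize the resulting quadratic in $\|\widehat we_{k+1}\|$. This yields

$$
(1-\varepsilon^2)x_{k+1}+\theta^2y_k\le\theta^2x_k+(s+\|b\|)^2+2s^2\le\theta^2x_k+(\|b\|+\sqrt3\,s)^2.
$$

*Step 3: Telescoping.* Multiply by $\lambda^k/\theta^2$ and sum over $k<K$. Because $\lambda=(1-\varepsilon^2)/\theta^2$, the terms in $x_k$ telescope. Since $x_0\le4M^2$,

$$
\frac1{Z_K}\sum_{k<K}\lambda^ky_k\le\frac{4M^2}{Z_K}+\frac{(\|b\|+\sqrt3\,s)^2}{\theta^2}.
$$

By Jensen's inequality and (8), $\|\overline Q-f^\circ\|_{p,\xi}^2$ is at most $\Gamma^2$ times the left side. Take square roots, add (16), and use $\theta\le1$. ∎

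### Proof of Theorem 4

Let $s=\varepsilon_{\rm stat}(\tau/(2|\mathcal W|))$. With probability at least $1-\tau$, (15) holds for both $a$ and $a^2$, for every $a\in\mathcal W$.

For any target $Y$,

$$
a^2(f-g)^2=a^2(f-g)(f-Y)+a^2(g-f)(g-Y).
$$

Put $x=\|a(f-g)\|$. Since $\|a^2(f-g)\|\le x$, the empirical objective in (9) differs from its population value by at most $3sx+3s^2$.

Let $L(f)$ denote the supremum in (9), and set $B=\tfrac12(2\|b\|+3s)^2+3s^2$. At $f=f^\circ$, the population objective is at most $2\|b\|x-x^2/2$. Maximizing over $x$ gives $L(f^\circ)\le B$.

Now take $f=\widetilde Q$, $g=f^\circ$, $e=\widetilde Q-f^\circ$, and the $a$ attaining $\varepsilon_{\mathcal W}$. Put $y=\mathbb E_\xi[he^2/U_h]$. We have $|e|\le2M$, $|e-\gamma Pe|\le4M$ and $|a^2-w^2|\le2|a-w|$. By (7),

$$
2\mathcal E_a(e)-x^2\ge2\mathcal E_w(e)-\|we\|^2-24M^2\varepsilon_{\mathcal W}\ge y-24M^2\varepsilon_{\mathcal W}.
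$$

The population objective equals $2\mathcal E_a(e)-2\mathbb E_\nu[aeb]-x^2/2$. Therefore

$$
L(\widetilde Q)\ge y-24M^2\varepsilon_{\mathcal W}+\tfrac12x^2-(2\|b\|+3s)x-3s^2\ge y-24M^2\varepsilon_{\mathcal W}-B .
$$

Since $L(\widetilde Q)\le L(f^\circ)$,

$$
y\le2B+24M^2\varepsilon_{\mathcal W}\le\big(2\|b\|+4s+5M\sqrt{\varepsilon_{\mathcal W}}\big)^2.
$$

Apply (8) and add (16). ∎

## D Proofs for the Finite-State Examples

Write $H=(1-\gamma)^{-1}$ and $\mu_z=w(z)\nu(z)$ for each state $z$. In the lower bounds, Lemma 1 lets us assume that $\mathcal E_w(\phi)>0$ for all $\phi\ne0$. In particular, $w>0$.

### Proof of Proposition 1

*Upper bounds.* Note that $\nu(o)\ge7/16$. In chain I, the measure $\xi G_\gamma$ has masses $1/4$, $\epsilon$ and $\epsilon^2+\gamma\epsilon$ at $a,x,y$, and mass at most $H$ at $o$. Hence

$$
\Gamma_1^2\le\tfrac14+\epsilon+(\epsilon+\gamma)^2+\tfrac{16}7H^2\le5H^2 .
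$$

In chain II, $|G_\gamma b|\le|b|+\epsilon|b(y)|+H|b(o)|$ pointwise. If $\|b\|\le1$, then $\epsilon|b(y)|\le1$ and $|b(o)|\le2$. Hence $\Gamma_2\le4H$. Theorem 2(b) gives both upper bounds.

*Lower bounds.* Rescale so that $w(a)=1$. We first show that $\mu_y>\gamma^2\epsilon/4$ in both cases.

In chain I, states $a$ and $x$ both have visitation sequence $(1,0,0,\dots)$, so $w(x)=1$. Then

$$
0<\mathcal E_w\big(\tfrac\gamma2\mathbf 1_x+\mathbf 1_y\big)=\mu_y-\gamma^2\epsilon/4 .
$$

In chain II, the occupancy balance equation gives $\mu_y\ge\beta\epsilon\mu_a>\gamma^2\epsilon/4$.

Now take $\phi=2\cdot\mathbf 1_a+\mu_y^{-1/2}\mathbf 1_y$. Since $\phi\ge0$,

$$
\mathcal E_w(\phi)\le\mathbb E_\nu[w\phi^2]=2,\qquad\|\phi\|_{1,\xi}\ge\tfrac12,\qquad\|w\phi\|^2\ge\frac{\mu_y}{\epsilon^2}>\frac{\gamma^2}{4\epsilon}.
$$

By (4), $\mathcal R_2(w)\ge\mathcal R_1(w)\ge\gamma/(8\sqrt\epsilon)$.

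*Intercept.* Give each of two copies of chain I half the mass. This leaves $\Gamma_1$ unchanged, and a visitation-based weight is the same on both copies. Extend any feature $\phi$ and any $g$ to the second copy with the opposite sign.

For the class $\operatorname{span}(1,\phi)$, symmetry makes $A$ and $\Sigma$ diagonal and the intercept coordinate of $c$ zero. The variance, finite or not, therefore equals that of $\operatorname{span}(\phi)$ on one copy. By Lemma 1, the supremum of its square root over $\phi$ and $|g|\le1$ is the single-copy value of $\mathcal R_1(w)$. ∎

### Proof of Proposition 2

*Upper bound.* Let $\|f\|_*^2=\sum_{z\in\operatorname{supp}\xi}\xi(z)^{2/p}f(z)^2$. Comparing the $\ell^p$ and $\ell^2$ norms on $N$ points gives

$$
\|f\|_{p,\xi}\le\|f\|_*\le N^{1/2-1/p}\|f\|_{p,\xi}.
$$

Up to scale, $\|\cdot\|_*$ is the $L^2$ norm of a distribution with the same support as $\xi$. Apply Theorem 2(b) to that distribution. By (4),

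$$
\inf_w\mathcal R_p(w)\le\sup_{\|b\|\le1}\|G_\gamma(\sigma b)\|_*\le N^{1/2-1/p}\,\Gamma_p .
$$

*Lower bound.* Let $\xi$ be uniform on $N$ states that all move to $y$. Let $y$ move to an absorbing state $o$. Give $\nu$-mass $1/(4N)$ to each initial state and to $y$, and the remaining mass to $o$.

If $\|b\|\le1$, then $|G_\gamma b|\le4\sqrt N+\sqrt2H\le6\sqrt N$. Hence $\Gamma_p\le6\sqrt N$.

Apply positivity of $\mathcal E_w$ to the function equal to $\gamma/2$ on the initial states, $1$ at $y$ and $0$ at $o$. This shows that the initial state $x$ of least weight satisfies $\mu_y>\gamma^2N\mu_x/4$.

For $\phi=\mu_x^{-1/2}\mathbf 1_x+\mu_y^{-1/2}\mathbf 1_y$,

$$
\mathcal E_w(\phi)\le2,\qquad\|\phi\|_{p,\xi}=N^{-1/p}\mu_x^{-1/2},\qquad\|w\phi\|\ge2\sqrt{N\mu_y}.
$$

By (4),

$$
\mathcal R_p(w)\ge N^{1/2-1/p}\sqrt{\mu_y/\mu_x}\ge\frac\gamma2N^{1-1/p}\ge\frac\gamma{12}N^{1/2-1/p}\,\Gamma_p.\qquad∎
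$$
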